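# Predict on Overflow: Constant-Competitive Scheduling with Vanishing Size Advice in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lykouris, Shen, and Wierman showed that one-bit size predictions for a vanishing fraction of jobs give order-optimal mean response time in heavy-traffic M/GI/1 queues with lognormal-or-lighter tails. Their policy is tuned to the load and the size distribution. We give a single-server policy that needs no such tuning and has a worst-case guarantee. For any integer parameter $c\ge2$, on every input with job sizes at least 1, its queue is always at most $O(c)$ times as long as that of SRPT. In expectation it makes $O(c^2\log(8nP)\,M^{1-1/c}n^{1/c})$ one-bit queries. Here $n$ is the number of jobs, $P$ is the largest size, and $M$ is the least number of jobs whose removal shrinks SRPT's queue by a polylogarithmic factor at all times. The tradeoff between the ratio and the exponent is optimal up to a constant factor in the ratio. In nondegenerate GI/GI/1 queues with all moments finite, the same policy is order-optimal as the load $\rho$ tends to 1, with at most $(1-\rho)^{1-1/c-o(1)}$ queries per job. The upper bounds persist, with larger constants, under any known multiplicative prediction error. Queries are assumed to take no server time.

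## 1 Introduction

Shortest Remaining Processing Time (SRPT) minimizes the number of jobs at a single server, at every time and on every input [18]. It needs no traffic model, but it needs the size of every job. Without size information, even randomized policies lose a factor $\Omega(\log n)$ in total response time on some inputs with $n$ jobs [17].

Liu, Lykouris, Shen, and Wierman [15] recently showed that little information is needed in heavy traffic. Their policy, Sparse Predict and Demote (SPD), asks a vanishing fraction of jobs whether they are large and moves the large ones to a background queue. In M/GI/1 queues with lognormal-or-lighter tails, its mean response time has the same order as that of SRPT as $\rho\uparrow1$.

SPD replaces knowledge of individual jobs with knowledge of the traffic. Its parameters depend on the slack $1-\rho$ and on the far tail of the size distribution, and its analysis uses Poisson arrivals. The constant-competitive policies of the worst-case literature need no traffic model, but they receive information about every job. This leads to the following question.

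> *Can one policy stay within a constant factor of SRPT on every input, and still query a vanishing fraction of jobs in heavy traffic without knowing the traffic model?*

### 1.1 Our results

We answer this question with a policy called *Predict on Overflow* (PO). It has an integer parameter $c\ge2$, and each of its queries compares one job's size with a threshold. We describe the results for exact answers first.

Our first result (Section 3) is a sample-path guarantee. If all sizes are at least 1, then PO never holds more than $O(c)$ times as many jobs as SRPT (Theorem 3.4). This holds for every outcome of the policy's random choices. The ratio depends on neither the number of jobs nor their sizes.

Our second result (Section 4) bounds the number of queries on every input. Let the *relief number* $M$ be the least number of jobs whose removal shrinks SRPT's queue by a factor $\Theta(\log^3(8nP))$ at all times. Then PO makes
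$$O\big(c^2\log(8nP)\,M^{1-1/c}n^{1/c}\big)$$
queries in expectation, without knowing $n$, $P$, or $M$ (Theorem 4.4). Sparse advice therefore suffices whenever a sufficiently small set of jobs accounts for the congestion.

Our third result (Section 5) shows that heavy traffic produces such inputs. Consider a GI/GI/1 queue whose sizes and interarrival times have all moments finite and are not both deterministic, with sizes that can exceed 1. Then PO is heavy-traffic order-optimal with at most $(1-\rho)^{1-1/c-o(1)}$ queries per job (Theorem 5.2). This covers renewal arrivals, which [15] leaves open. It also covers the intermediate tails, between lognormal and Pareto, for which [15] uses full-size predictions. The impossibility theorem of [15] does not apply, since it concerns two static queues. PO uses more queues and may query a job more than once.

Our last result (Section 6) is a lower bound. Every $C$-competitive policy makes at least $M^{1-1/(12C)}n^{1/(12C)}$ expected queries on some inputs with $M\le3n^{3/4}$, even if its queries reveal exact sizes (Theorem 6.1). On other inputs it must query a constant fraction of the jobs, so a bound that depends on the input is unavoidable.

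If answers may err by a known factor $\kappa$, the upper bounds hold with their constants multiplied by $\kappa^{O(c)}$. Unlike [15], we do not treat queries that consume server time.

### 1.2 Our techniques

PO is a multilevel feedback policy: it serves jobs in pieces of geometrically growing length. The risk in such a policy is that many jobs are paused just before they would finish. PO limits the number of jobs paused without a query to the number that are known to be large. When a level has no room for another such job, the next job must be queried before it can pause there. It is demoted if it is large and is otherwise run to completion. A constant fraction of the queue thus carries substantial work, which forces SRPT's queue to be long as well.

The difficulty is to bound the queries, and there are two obstacles.

First, most queries might find small jobs. For a known distribution, [15, Section 5.2] finds a good query age by a telescoping argument over several candidate ages. Without a distribution, we draw the age from $c+1$ candidates with geometrically increasing probabilities. For any fixed size, the chance of a failed query is then controlled by the chance of a successful one.

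Second, demotions might be frequent. A level overflows only after work has built up there, and demoted jobs are not started until the other jobs at that level are cleared. We show that every demotion can be charged to an arrival from any set of jobs whose removal relieves the queue.

### 1.3 Related work

The paper connects two lines of work.

*Limited size information in queues.* One-bit and two-class policies are studied in [16, 8], inexact estimates in [19], and selective prediction in [20]. The closest work is [15], from which we take delayed queries and the demotion of jobs found to be large. For lognormal-or-lighter tails, it attains query rate $(1-\rho)^{1-1/c}$ with parameters tuned to the load and the distribution. Theorem 5.2 recovers this exponent without tuning. With no size information, randomized multilevel feedback is within a factor $O(\log\frac1{1-\rho})$ of SRPT in GI/GI/1 queues under moment conditions [3].

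*Worst-case response time.* Randomized multilevel feedback is $O(\log n)$-competitive [13, 4], and our random pausing ages are a discrete version of its thresholds. Constant ratios are known when every job has a constant-factor size estimate [5, 1, 2, 12], or reveals information as it runs [10, 11, 14]. Our rule for postponing a preemption adapts the special rule of [5] and its alternating use in [2]. Comparing remaining work level by level is standard in these papers. Benomar and Perchet [6] study predictions for a subset of jobs when all jobs arrive together. Our lower bound uses two devices from [17]: exponential sizes and a final stream of small jobs.

## 2 Model and Preliminaries

Jobs $1,\dots,n$ arrive at a unit-speed preemptive server at distinct times $r_1<\dots<r_n$. Their sizes are $x_j>0$. The input is fixed in advance. A policy observes arrivals and completions, and does not know $n$. The *age* $a_j(t)$ is the service that job $j$ has received by time $t$, and $R_j(t)=x_j-a_j(t)$ is its remaining size.

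Let $N(t)$ count the jobs that arrived before $t$ and are unfinished at $t$. Let $N^*(t)$ be the same count under SRPT. Every schedule has $N(t)\ge N^*(t)$ [18], and its total response time is $\int N(t)\,dt$. A policy is *$C$-competitive* if its expected total response time is at most $C$ times that of SRPT on every input with sizes at least 1.

A *query* names a job $j$ and a threshold $y$, and immediately returns one bit. For a known $\kappa\ge1$, the answer *yes* guarantees $x_j>y$, and the answer *no* guarantees $x_j\le\kappa y$. When both are allowed, an adversary chooses. Exact answers correspond to $\kappa=1$. A prediction within a factor $1\pm\varepsilon$ of the size, as in [15], gives $\kappa=(1+\varepsilon)/(1-\varepsilon)$ when it is compared with $(1+\varepsilon)y$.

### 2.1 The Relief Number

For a set $X$ of jobs, let $N^*_{-X}(t)$ be SRPT's queue length on the input with $X$ removed. For $\gamma\in(0,1)$, call $X$ a *$\gamma$-relief set* if
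$$N^*_{-X}(t)\le\gamma N^*(t)\qquad\text{for all }t.$$
The *relief number* $M_\gamma$ is the smallest size of such a set. It is the number of jobs that an offline admission controller must reject to keep the queue at most $\gamma N^*(t)$.

Applying the definition just after $r_j$ gives, for any schedule and any $\gamma$-relief set $X$,
$$N(r_j)+1<1/\gamma\quad\Longrightarrow\quad j\in X.\tag{1}$$
In particular, $M_\gamma\ge1$.

### 2.2 Comparing Remaining Work

Both of our worst-case upper bounds use the following inequality.

**Lemma 2.1 (Work comparison).** *Fix a job $u$ and a time $t>r_u$. Suppose some schedule completes by time $t$ all jobs that arrive in $[r_u,t)$ and lie outside a set $O$. Suppose a policy is busy throughout $[r_u,t]$ and spends at most $w$ of this time on jobs older than $u$. Then, summing over jobs that arrive in $[r_u,t)$,*
$$\sum_{j\notin O}R_j(t)\le w+\sum_{j\in O}a_j(t).$$

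*Proof.* We have $\sum_{j\notin O}x_j\le t-r_u\le w+\sum_ja_j(t)$. Subtract $\sum_{j\notin O}a_j(t)$. ∎

## 3 Predict on Overflow: A Constant Ratio on Every Input

Fix an integer $c\ge2$ and set
$$\sigma=\kappa(1+1/c),\qquad\beta=\sigma^{c+1}.$$
Then $2<\beta\le4\kappa^{c+1}$, so $\beta\le4$ for exact answers.

### 3.1 The Policy

**Levels and queues.** Each job has a *level* and receives one *piece* of service at each level it visits. A job is *started* if its current piece has begun, and *waiting* otherwise. A started job may be preempted and later resume its piece.

The waiting jobs at level $k$ form two first-in, first-out queues, a foreground queue $F_k$ and a background queue $B_k$. Arrivals join $F_0$, and $B_0$ is always empty. A job leaves its queue when it is started. Write
$$b_k=\sum_{i\ge k}|B_i|.$$

**Pieces.** Suppose job $j$ starts its piece at level $k-1$, where $k\ge1$. The policy draws a *trigger* $\tau$ and serves the job until it finishes or reaches age $\tau$. There are two cases.

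- *Blind piece.* If $|F_k|+1\le b_k/(k(k+1))$, level $k$ has room. Let $d=\lceil2\log_2(j+1)\rceil$. Draw $i\in\{0,\dots,d\}$ with $\mathbb P(i\le h)=2^{h-d}$ and set
$$\tau=\beta^{k-2}(1+i/d).$$
A job unfinished at age $\tau$ joins $F_k$ without a query.

- *Probing piece.* Otherwise, let $z$ be the number of probing pieces at this level since the last demotion into $B_k$, including this piece. Draw $i\in\{0,\dots,c\}$ with $\mathbb P(i\le h)=z^{h/c-1}$ and set
$$\tau=\beta^{k-2}\sigma^i.$$
A job unfinished at age $\tau$ is queried with threshold $(1+1/c)\tau$. If the answer is yes, the job is *demoted* into $B_k$. If it is no, the piece continues until the job finishes.

The job numbering and the counters $z$ restart whenever the system empties.

After a negative answer the job finishes by age $\sigma\tau\le\beta^{k-1}$. Hence:

- a job that has started no piece above level $k$ has age at most $\beta^k$;
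- a job in $B_k$ has remaining size greater than $\beta^{k-2}/c$.

**Service order.** The *default job* is chosen at the lowest occupied level $k$. It is the started job at that level if there is one, otherwise the head of $F_k$, and otherwise the head of $B_k$.

Always serving the default job could leave a nearly finished job preempted at every level. To prevent this, PO divides the present jobs into *blocks* that are consecutive in arrival order.

1. An arrival joins the newest block if that block has exactly one job. Otherwise it opens a new block and is called its *founder*. Empty blocks are discarded.
2. If the newest block has exactly two jobs, the older started and the newer waiting, PO serves the older one.
3. Otherwise PO serves the default job and merges that job's block with all newer blocks. The merged block keeps the oldest founder.

PO applies these rules after every arrival and every piece ending. If the two coincide, the piece ending is handled first. A *state* lasts from one decision to the next event. The job chosen in a state counts as started even if the state has zero length.

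### 3.2 Demoted Jobs Control the Queue Length

The first lemma describes the effect of the service order. Its proof is in Appendix A.

**Lemma 3.1 (Structure of the queue).** *In every state:*

*(a) Pieces have been started only at the lowest level occupied at the time, and each level has at most one started job. If $i<j$ and $i$ is present, then $j$ has started no piece above the level of $i$.*

*(b) At most one job is below the level being served, and that job is waiting.*

*(c) Since the founder of any current block arrived, the server has been busy and has served no job older than that founder.*

*(d) Each block occupies at most three levels. Each level is the lowest level of at most two blocks.*

*(e) If $w$ jobs are waiting, then at most $3w+1$ jobs are present.*

Part (e) bounds the started jobs by the waiting ones. The next lemma bounds the foreground queues by the background queues.

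**Lemma 3.2 (Foreground bound).** *In every state, and for every $k\ge1$, at most $2b_k$ jobs wait at levels $k$ and above. If at most one job is below level $k$, then at most $6b_k+4$ jobs are present.*

*Proof.* We show that $|F_k|\le b_k/(k(k+1))$ always holds. The queue $F_k$ grows only at the end of a blind piece, which began when there was room. While that piece was in progress, no other piece at level $k-1$ or above was started. So $F_k$ did not change and $b_k$ did not decrease. Moreover, $b_k$ decreases only when a job of some $B_i$ with $i\ge k$ is started, and then $F_k$ is empty.

Summing gives $\sum_{i\ge k}|F_i|\le b_k$, which proves the first claim. The second follows from Lemma 3.1(e). ∎

### 3.3 Comparison with SRPT

Give a job $j$ at level $k$ the *weight*
$$\varphi_j=\min\{1,R_j/\beta^k\}.$$
Every job in a background queue has weight at least $1/(c\beta^2)$.

**Lemma 3.3 (Total weight).** *At every time $t$, the present jobs have total weight at most $13N^*(t)$.*

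*Proof.* Let $O$ be SRPT's set of jobs at time $t$, and let $m=|O|$. For each $j\in O$ that has started a piece under PO, let $h_j$ be the highest level of such a piece. Then $a_j(t)\le\beta^{h_j}$. Define
$$A_k=\sum_{j\in O:\ h_j\le k}\beta^{h_j},\qquad\text{so that}\qquad\sum_kA_k/\beta^k\le2m.$$
Jobs in $O$ have total weight at most $m$. To bound the others, call a block *clean* if no job of $O$ arrived from its founder's arrival until just before the next block's founder arrived. For the newest block, use time $t$ as the endpoint.

*Clean blocks.* Consider a clean block with founder $u$ and lowest level $k$. Every $j\in O$ with $j\ge u$ is newer than all jobs in the block, so it has started no piece above level $k$ by Lemma 3.1(a). Lemma 3.1(c) and Lemma 2.1 with $w=0$ show that the block's remaining work is at most $A_k$. Its weight is therefore at most $A_k/\beta^k$. By Lemma 3.1(d), clean blocks have total weight at most $4m$.

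*Other blocks.* There are at most $m$ of these, and they occupy at most $3m$ levels. Fix one such level $k$. Consider the last state in which the server was idle or served a level above $k$. By Lemma 3.1(b), at most one job $e$ was then at level $k$ or below.

Since that state, the server has worked only on $e$ and on later arrivals, and only at levels at most $k$. If there are later arrivals, apply Lemma 2.1 to the first of them with $w=\beta^k$. Those outside $O$ have remaining work at most $\beta^k+A_k$. Including $e$, the jobs at level $k$ outside $O$ have weight at most $2+A_k/\beta^k$. These levels contribute at most $6m+2m$ in total.

The three bounds sum to $13m$. ∎

**Theorem 3.4 (Sample-path guarantee).** *Let $N_0(t)$ count the jobs in $F_0$ with size less than 1. On every input, for all random choices and all allowed answers,*
$$N(t)\le80c\beta^2N^*(t)+3N_0(t)\qquad\text{for all }t.$$
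*In particular, PO is $80c\beta^2$-competitive.*

*Proof.* PO never idles while work is present, so $N(t)=0$ whenever $N^*(t)=0$. Otherwise, Lemmas 3.1(e) and 3.2 give
$$N(t)\le3(2b_1+|F_0|)+1.$$
A job in $F_0$ of size at least 1 has weight 1. Lemma 3.3 thus gives
$$\frac{b_1}{c\beta^2}+|F_0|-N_0(t)\le13N^*(t).$$
Hence $N(t)\le78c\beta^2N^*(t)+1+3N_0(t)$. ∎

## 4 Few Queries Suffice When Few Jobs Cause the Congestion

Set
$$P=\max\{1,x_1,\dots,x_n\},\qquad L=\log_2(8nP),\qquad\gamma=\frac1{500\beta^2L^3},\qquad M=M_\gamma.\tag{2}$$
These quantities appear only in the analysis. In Lemmas 4.1–4.3 the input is a single busy period. The proofs remain valid if $L$ is increased and $\gamma$ is changed accordingly.

For $k\ge1$, let $Q_k$ count the queries made in pieces at level $k-1$, and let $D_k$ count the demotions into $B_k$. Such a query requires $P>\beta^{k-2}$. So we need only consider $k$ with $k+1\le L$.

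### 4.1 From Queries to Demotions

A query fails only if the job's size is slightly above the trigger. The preceding candidate trigger would then have succeeded, and the triggers are drawn so that this alternative is not much less likely.

**Lemma 4.1 (Cost of finding large jobs).** $\mathbb E[Q_k]\le(c+1)\,n^{1/c}\,(\mathbb E[D_k]+1)^{1-1/c}$.

*Proof.* Condition on the history when job $j$ starts a probing piece with counter $z$. If $x_j>\sigma\tau$, the answer must be yes. We claim that
$$\mathbb P(\text{query})\le z^{1/c}\,\mathbb P(\text{demotion})+1/z.\tag{3}$$
Let $h$ be the largest integer with $x_j>\beta^{k-2}\sigma^h$. The job is queried exactly when $i\le h$, and it is demoted whenever $i\le h-1$.

- If $h\le0$, a query has probability at most $1/z$.
- If $1\le h\le c$, then $\mathbb P(i\le h)=z^{1/c}\,\mathbb P(i\le h-1)$.
- If $h>c$, demotion is certain.

This proves (3).

Split the sequence of probing pieces after each demotion. This gives at most $D_k+1$ runs, with lengths $z_1,z_2,\dots$ summing to at most $n$. Summing (3) over the pieces gives
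$$\mathbb E[Q_k]\le\mathbb E\sum_s\big(z_s^{1/c}+1+\ln z_s\big)\le(c+1)\,\mathbb E\sum_sz_s^{1/c}.$$
By Hölder's inequality the last sum is at most $n^{1/c}(D_k+1)^{1-1/c}$. Jensen's inequality completes the proof. ∎

### 4.2 From Demotions to the Relief Number

An overflow is triggered by a count of jobs. To compare it with a relief set, we need to know that these jobs carry work. The random triggers of blind pieces ensure this.

**Lemma 4.2 (Weight of a foreground queue).** *With probability at least $1-1/n$, at all times the jobs in $F_k$ have total weight at least $(|F_k|-4L)/(6\beta^2L)$.*

The proof is in Appendix B. We now charge the demotions to a relief set.

**Lemma 4.3 (Number of demotions).** *On the event of Lemma 4.2, $D_k\le5c\beta^2M$.*

*Proof.* Fix a $\gamma$-relief set $X$ of size $M$. Call a state a *break* if the server is idle, serves a level above $k$, or has just started a job from $B_k$. A *cycle* runs from one break to the next.

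At a break, all jobs are in $B_k$ or above level $k$, except for at most one job $e$. If a job from $B_k$ has just been started, this follows from the definition of the default job. Otherwise it follows from Lemma 3.1(b). During the cycle after its break, only $e$ and new arrivals are served, only levels at most $k$ are served, and $b_k$ does not decrease.

We consider the cycles that contain a demotion into $B_k$.

*Cycles with an arrival before their last demotion.* Let $u$ be the first arrival in the cycle, and let $D$ be the cycle's number of demotions. Let $f$ and $b$ be the values of $|F_k|$ and $b_k$ when the last demoted job started its probing piece. Level $k$ had no room then, so
$$b<k(k+1)(f+1)\le L^2(f+1).$$

Take the first state after the last demotion in which a level at least $k$ is served, and let $t$ be its starting time. This state begins with a piece ending, since an arrival cannot raise the level being served. It begins no later than the next break.

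By Lemma 3.1(b), no level at least $k$ was served between the start of the last probing piece and this state. So the $f$ foreground jobs and the $D$ demoted jobs have received no service at level $k$ by time $t$. Also $b_k\le b+1$ in this state, and at most one job is below level $k$. Lemma 3.2 and $L\ge3$ give
$$N^*(t)\le N(t)\le6(b+1)+4\le8L^2(f+1).$$
Writing $m=N^*_{-X}(t)$, we obtain
$$m\le8\gamma L^2(f+1).\tag{4}$$

Let $s$ be the number of jobs of $X$ that arrive in $[r_u,t)$. Let $O$ consist of these jobs and the $m$ jobs that SRPT leaves unfinished at $t$ on the input without $X$. Apply Lemma 2.1 with $w=\beta^k$. The arrivals in $[r_u,t)$ outside $O$ have remaining work at most $\beta^k(1+s+m)$. The job $e$ and each job of $O$ have weight at most 1. Bounding the weights of the $D+f$ jobs from below gives
$$\frac D{c\beta^2}+\frac{(f-4L)^+}{6\beta^2L}\le2+2s+2m.\tag{5}$$

Suppose first that $f\ge48\beta^2L$. By (4),
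$$\frac{f-4L}{6\beta^2L}\ge2+\frac f{24\beta^2L}\ge2+\frac{16(f+1)}{500\beta^2L}\ge2+2m.$$
Then (5) gives $D\le2c\beta^2s$.

Suppose instead that $f<48\beta^2L$. Then
$$8L^2(f+1)+1\le392\beta^2L^3+1<1/\gamma,$$
so $m=0$ by (4). Just before $u$ arrives, at most one job is below level $k$ and $b_k\le b+1$. Thus $N(r_u)\le8L^2(f+1)$, and (1) gives $u\in X$. Hence $s\ge1$, and (5) gives $D\le4c\beta^2s$.

Different cycles count disjoint sets of arrivals. These cycles therefore contain at most $4c\beta^2M$ demotions.

*Cycles with no arrival before their last demotion.* The only demoted job is $e$. It was the only job at level $k$ or below, so $F_k$ was empty when its probing piece began. Thus $b_k<L^2$ at that time.

The demotion of $e$ ends a maximal sequence of states in which some job is below level $k$. This sequence began with the arrival of some job $v$, and $b_k$ did not decrease during it. Lemma 3.2 gives $N(r_v)\le6L^2+4$, so $v\in X$ by (1). Different demotions end different sequences, so there are at most $M$ demotions of this kind. ∎

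Combining the two bounds gives the main theorem.

**Theorem 4.4 (Query bound).** *On every input, with $L$ and $M$ as in (2), the number $Q$ of queries made by PO satisfies*
$$\mathbb E[Q]\le12c^2\beta^2L\,M^{1-1/c}\,n^{1/c}.$$

*Proof.* Consider first a single busy period. Since $D_k\le n$ always holds, Lemmas 4.2 and 4.3 give
$$\mathbb E[D_k]+1\le5c\beta^2M+2\le6c\beta^2M.$$
Apply Lemma 4.1 and sum over at most $L$ levels.

In general, the busy periods do not depend on PO's random choices, and PO restarts in each one. The part of a relief set lying in a busy period is a relief set for that period. Apply the bound to each period, using the values of $L$ and $\gamma$ for the whole input. Hölder's inequality sums the results. ∎

## 5 A Vanishing Query Rate in Heavy Traffic

We now show that the relief number is small when the queue is long and can grow only slowly. We prove this first without a stochastic model.

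### 5.1 Inputs with Bounded Bursts

For $H\ge1$ and $\alpha\in(0,1)$, an input has *$(H,\alpha)$-bounded bursts* if SRPT, run on any $g$ consecutive jobs alone, never holds more than $Hg^\alpha$ jobs. Random-walk fluctuations correspond to $\alpha=1/2$, and larger $\alpha$ allows burstier traffic. Let $N_j=N^*(r_j)$ be the queue length that job $j$ finds under SRPT.

**Lemma 5.1 (Relief under bounded bursts).** *For every input with $(H,\alpha)$-bounded bursts and every $\gamma\in(0,1)$,*
$$M_\gamma\le C_\alpha\,(H/\gamma)^{1/\alpha}\sum_{j=1}^n(1+N_j)^{1-1/\alpha},$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* One schedule follows SRPT until $r_j$ and then gives priority to jobs $j,j+1,\dots$. Comparing SRPT with it gives
$$N_i\le N_j+H(i-j)^\alpha\qquad(i\ge j).\tag{6}$$
Set $N_j=0$ for $j>n$. Consider dyadic intervals of indices, with lengths $g=1,2,4,\dots$. Call an interval $J$ of length $g$ *safe* if $\gamma N_{j+1}\ge Hg^\alpha$ for every $j\in J$. The maximal safe intervals are disjoint.

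Let $X$ contain every job that lies in no safe interval. For each maximal safe interval $\{u,\dots,u+g-1\}$, run SRPT on it alone. Add to $X$ the jobs unfinished at time $r_{u+g}$, of which there are at most $Hg^\alpha$.

These runs together schedule the input without $X$. For $j$ in a maximal safe interval of length $g$ and $t\in(r_j,r_{j+1}]$, the queue length is at most $Hg^\alpha\le\gamma N_{j+1}\le\gamma N^*(t)$. At other times the queue is empty. So $X$ is a $\gamma$-relief set.

To count $X$, let $\Lambda_g$ be the number of jobs $j\le n$ with $N_j\le6Hg^\alpha/\gamma$. Since $N_1=0$, inequality (6) gives $\Lambda_g\ge g$ for $g\le n$. At most $\Lambda_1$ jobs lie in no safe interval.

A maximal safe interval of length $g$ has an unsafe parent of length $2g$. By (6), every job in the interval of length $2g$ following that parent is counted by $\Lambda_g$. For all but two parents, this following interval lies within $\{1,\dots,n\}$. Hence there are at most $\Lambda_g/(2g)+2\le3\Lambda_g/g$ parents. Each has two children, so
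$$|X|\le7H\sum_gg^{\alpha-1}\Lambda_g.$$
Job $j$ contributes only to terms with $g^\alpha\ge\gamma(1+N_j)/(12H)$. Summing this geometric series for each job proves the lemma. ∎

### 5.2 The GI/GI/1 Queue

Let sizes be i.i.d. copies of $S$. Let interarrival times be i.i.d. copies of $A/\rho$, independent of the sizes. Here $S$ and $A$ are positive with $\mathbb E[S]=\mathbb E[A]$, so the load is $\rho$. Write $\mathbb E[T]$ for the long-run mean response time.

**Theorem 5.2 (Order-optimality without tuning).** *Suppose $S$ and $A$ have all moments finite, are not both constant, and $\mathbb P(S>1)>0$. Fix $c$ and $\kappa$. As $\rho\uparrow1$,*
$$\mathbb E[T^{\mathrm{PO}}]\le80c\beta^2\,\mathbb E[T^{\mathrm{SRPT}}]+O(1),$$
*and the long-run number of queries per job is at most $(1-\rho)^{1-1/c-o(1)}$.*

Every size distribution considered in [15] satisfies these conditions, since it has unbounded support and all moments finite.

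*Proof sketch.* The response-time bound follows from Theorem 3.4, because the load at level 0 stays bounded away from 1.

A busy period has $\Omega(1/(1-\rho))$ jobs in expectation. However, only $O(1+v)$ of them, in expectation, find workload at most $v$. Lemma 5.1 with $\alpha=1/2$ then bounds the expected relief number of a busy period by $(1-\rho)^{-o(1)}$. Theorem 4.4 converts this into the query bound. Appendix C gives the full proof. ∎

## 6 The Tradeoff Is Unavoidable

With exact answers, PO has ratio $O(c)$ and exponent $1/c$. We now show that ratio $C$ requires exponent $\Omega(1/C)$. The input hides a few large jobs in a slightly overloaded stream, and a competitive policy has to search for jobs that can hold the excess work.

**Theorem 6.1 (Query lower bound).** *Fix $C\ge1$ and the constant $\beta$ in (2), and let $\eta=1/(12C)$. Consider any randomized $C$-competitive policy whose queries reveal exact sizes. For all sufficiently large $m$ and every $\delta\in[m^{-1/4},e^{-36C}]$, there is an input with $m\le n\le2m$ jobs, sizes in $[1,4m^2]$, and $M\le3\delta m$, on which*
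$$\mathbb E[Q]\ge3\delta^{1-\eta}m\ge M^{1-\eta}n^\eta.$$

Taking $\delta=m^{-1/4}$ gives $M\le3n^{3/4}$, so the factor $(n/M)^\eta$ is polynomial in $n$. Taking $\delta$ constant shows that a constant fraction of jobs must sometimes be queried.

*Proof.* Rescale time so that the minimum allowed size is $1/m$. Put $h=\ln(1/\delta)$ and $\Delta=2-\delta h/2$.

*The input.* During $[0,1)$, release $\lceil\delta m\rceil$ jobs of size $4m$. From time 1, release a stream of $m$ jobs at spacing $\Delta$, with independent sizes $1+\mathrm{Exp}(1)$. Let $t=1+m\Delta$. Let $X$ consist of the initial jobs and the stream jobs larger than $1+h$.

A stream job belongs to $X$ with probability $\delta$. The mean work outside $X$ per stream arrival is $2-\delta(h+2)<\Delta$. Hoeffding's inequality and a union bound show that, with probability $1-o(1/m)$:

- $|X|\le2.5\delta m+1$;
- no size exceeds $4m$;
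- the input without $X$ always has workload at most $\sqrt m\ln^2m$.

Call such an input *typical*. Since stream sizes are at least 1, its queue without $X$ has at most $\sqrt m\ln^2m+1$ jobs, and it is empty by time $3m$. Until then $N^*\ge\delta m$, once the stream has begun. Since $1/\gamma=O(\log^3m)$, the set $X$ is a $\gamma$-relief set, and $M\le3\delta m$. Postponing all jobs of $X$ also shows that $\mathbb E[N^*(t)+1]\le3\delta m$.

*The policy must keep its queue short.* Let $D$ count its jobs with remaining size at least $1/m$ at time $t$. Fix the input, and from time $t$ append jobs of size $1/m$ at spacing $1/m$ for a duration $Y$. The policy holds at least $D$ jobs throughout this period. The optimal total response time is at most $(N^*(t)+1)Y$ plus a term independent of $Y$. Letting $Y\to\infty$ and then averaging over inputs gives
$$\mathbb E[D]\le3C\delta m.$$

*A short queue requires many queries.* The expected remaining work of stream jobs at time $t$ is at least $2m-m\Delta=\delta hm/2$. Put $y=h/(12C)\ge3$, and let $Q'\le m$ count the distinct stream jobs queried by time $t$. We bound the remaining work in three parts.

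- Jobs with remaining size below $1/m$ contribute at most 1 in total.
- Given the history, an unqueried job with remaining size at least $1/m$ has mean remaining size at most $3\le y$, by memorylessness.
- When a job is first queried, its remaining size $R$ has conditional mean $\mathbb E[(R-y)^+]\le e^{1-y}$. Its later remaining size is at most $y+(R-y)^+$.

Therefore
$$\delta hm/2\le1+y\,\mathbb E[D]+e^{1-y}\,\mathbb E[Q'].$$
We have $y\,\mathbb E[D]\le\delta hm/4$, $e^y=\delta^{-\eta}$, and $h\ge36$. It follows that
$$\mathbb E[Q']\ge(9\delta m-1)\,\delta^{-\eta}/e.$$
Atypical inputs contribute $o(1)$ to this expectation. Since $9/e>3$, some typical input satisfies the claimed bound. ∎

## 7 Concluding Remarks

A scheduler can decide from its own queue when size advice is needed. On inputs with sizes at least 1, PO stays within a constant factor of SRPT at all times. Its use of advice is governed by the number of jobs that account for the congestion, and it vanishes in the heavy-traffic queues of Theorem 5.2. Three questions remain.

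First, SPD tolerates queries that occupy the server, and we have not proved this for PO. Since PO's queries respond to congestion, inference work could itself trigger more queries.

Second, our analysis concerns one server. With several servers, a constant worst-case ratio is impossible even with exact sizes [7]. An untuned policy with a vanishing query rate in heavy traffic may still exist.

Finally, Theorem 6.1 shows optimality of the exponent in terms of $n$ and $M$. It does not show optimality on each input, and it does not determine the logarithmic factors in (2) and Theorem 4.4.

# Appendices

## A Structure of the Queue (Lemma 3.1)

**(a)** Rule 2 starts no piece. Rule 3 starts one only at the lowest occupied level, and only if that level has no started job. If $i<j$ and $i$ is present, then $i$ was present whenever $j$ started a piece. Levels never decrease, so the last claim follows.

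**(b)** Under Rule 3, no job is below the level being served. Under Rule 2, all jobs outside the newest block are older than the served job. By (a), none of them is below its level. This leaves only the waiting job of the newest block.

**(c)** The served job always belongs to the newest block. So while a block exists, the server works on that block or a newer one.

**(d)** We first prove the following invariant.

> $(*)$ In a block with lowest level $k$, every job other than the oldest is at level $k$ or $k+1$, and is at level $k$ if it is started.

An arrival preserves $(*)$, because it is at level 0 and its block has at most one other job. When a piece ends, the served job is the oldest in its block or is at the block's lowest level. It departs or waits one level higher, which preserves $(*)$. Starting a piece preserves $(*)$ by (a).

In a merge, the default job lies in the oldest of the merged blocks, at the lowest occupied level $k$. By (a), jobs in the newer blocks have started no piece above level $k$. They therefore satisfy $(*)$ in the merged block. This proves $(*)$, and so each block occupies at most three levels.

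Every block contains a started job. The newest block contains the served job. Any other block contained the served job when it ceased to be newest, and has not changed since.

Let $k_1,k_2,\dots$ be the lowest levels of the blocks, from oldest to newest. By (a), a started job in block $i+1$ has level in $[k_{i+1},k_i]$. The sequence is therefore nonincreasing. If $k_i=k_{i+2}$, then blocks $i+1$ and $i+2$ have started jobs at the same level, which contradicts (a).

**(e)** By $(*)$ and (a), each block has at most two started jobs. By Rule 1, every block except the newest has at least two jobs. It suffices to show that every block with at least two jobs has a waiting job.

This is true when a block grows to two jobs by an arrival. It could fail only when Rule 3 starts a job $j$. Suppose that $j$'s block then has at least two jobs, all started. By $(*)$ and (a), the block consists of $j$ and one older started job. No merge has just occurred, since a merge produces at least three jobs. But then Rule 2 would have applied, a contradiction. ∎

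## B Weight of a Foreground Queue (Lemma 4.2)

Consider the blind pieces at level $k-1$. By Lemma 3.1(a), they end in the order in which they start. Call such a piece *good* if its job joins $F_k$ with remaining size greater than $\beta^{k-2}/d$. Call it *bad* if its job joins $F_k$ otherwise. The outcome is determined when the trigger is drawn.

Condition on the history when job $j$ starts a blind piece. Let $h\le d$ be the largest nonnegative integer with $x_j>\beta^{k-2}(1+h/d)$. If there is none, the job finishes. Otherwise the piece is good when $i<h$, and it can be bad only when $i=h$. For $h\ge1$ these two events have equal probability. For $h=0$ the second has probability $2^{-d}$. Hence
$$\mathbb P(\text{bad})\le\mathbb P(\text{good})+(j+1)^{-2}.$$

Assign a factor $3/2$ to each bad piece, $1/2$ to each good piece, and $1$ to any other piece. The conditional mean of the factor is at most $1+(j+1)^{-2}/2$. The product of these bounds over all $j$ is less than 2.

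Fix a starting position in the sequence of blind pieces. The running product of factors, divided by the product of their bounds, is a nonnegative supermartingale. By the maximal inequality, the running product reaches $2n^2$ with probability at most $1/n^2$. There are at most $n$ starting positions. So with probability at least $1-1/n$, every consecutive run with $G$ good and $B$ bad pieces satisfies
$$(3/2)^B2^{-G}<2n^2,\qquad\text{and hence}\qquad B\le2G+4L.$$

Since $F_k$ is first-in, first-out, its contents always come from such a run. At least $(|F_k|-4L)/3$ of its jobs therefore came from good pieces. Since $d\le2L$, each of these has weight at least $1/(2\beta^2L)$. ∎

## C The GI/GI/1 Queue (Theorem 5.2)

Write $\varepsilon=1-\rho$. Constants may depend on $c$, $\kappa$, and the laws of $S$ and $A$, and are uniform for $\rho$ near 1. We use the standard moment bound that a centered sum of $g$ i.i.d. variables with all moments finite has $q$th absolute moment $O(g^{q/2})$, for each $q\ge2$.

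### C.1 Response Time

By Theorem 3.4 and Little's law, it suffices to show that the time average of $|F_0|$ is $O(1)$.

Consider the last state in which the server was idle or served a level above 0. At most one job was then at level 0. If $g$ jobs have arrived since, then $|F_0|\le g+1$. Only level-0 pieces have been served since that state. So the $g-1$ gaps between these arrivals sum to at most
$$1+\sum_j\min\{x_j,1\},$$
where the sum is over the $g$ arrivals.

Since $\mathbb E[\min\{S,1\}]<\mathbb E[A]$, the last $g$ jobs at any given arrival satisfy this inequality with probability $O(g^{-3})$. The largest such $g$ therefore has mean $O(1)$. It is independent of the next interarrival time, so its time average is also $O(1)$.

### C.2 Two Estimates for a Busy Period

Let $Z_g=\sum_{j\le g}(S_j-A_j/\rho)$. The first busy period has
$$n=\min\{g\ge1:Z_g\le0\}$$
jobs, and job $j\le n$ finds workload $W_j=Z_{j-1}$.

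The moment bound gives $\mathbb P(n>g)=O((\varepsilon\sqrt g)^{-6})$, so $\mathbb E[n]<\infty$. By Wald's identity,
$$\mathbb E[n]\,\mathbb E[S]\,\varepsilon/\rho=\mathbb E[-Z_n]\ge\mathbb E[(A-S)^+].$$
The right side is positive, because $A$ and $S$ are independent, have equal means, and are not both constant. Thus
$$\mathbb E[n]=\Omega(1/\varepsilon).\tag{7}$$

Next we count the jobs that find little work. Reverse the first $g$ increments of the walk, as in the duality lemma [9, Section XII.2]. This shows that the expected number of $j\le n$ with $W_j\le v$ equals the expected number of strict ascending ladder points of height at most $v$, counting the origin.

There are $x_0,p_0>0$ such that, for $\rho$ near 1, each increment exceeds $x_0$ with probability at least $p_0$. At most $1+v/x_0$ of these ladder points can be followed by such an increment. Their expected number is therefore at most $(1+v/x_0)/p_0$. Summing over dyadic ranges of $v$ gives
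$$\mathbb E\sum_{j\le n}\frac{\mathbf 1\{W_j\le\varepsilon^{-4}\}}{1+W_j}=O(\log(1/\varepsilon)).\tag{8}$$

### C.3 Query Rate

Fix $a\in(0,1/2)$ and put $w=\varepsilon^{-a}$. Let $\mathcal G$ be the following event: in every window of $g$ consecutive indices among the first $\lceil\varepsilon^{-3}\rceil$, both the sum of sizes and the sum of interarrival times are within $w\sqrt g$ of their means. By the moment bound and a union bound, $\mathbb P(\mathcal G^c)$ decays faster than every power of $\varepsilon$.

For small $\varepsilon$, the following hold on $\mathcal G$.

- The walk is negative at step $\lceil\varepsilon^{-3}\rceil$, so $n\le\lceil\varepsilon^{-3}\rceil$.
- Every size in the busy period is at most $2w$. Hence $L=O(\log(1/\varepsilon))$, $W_j\le\varepsilon^{-4}$, and $1+N_j\ge(1+W_j)/(2w)$.
- Any $g$ consecutive jobs, served alone, have workload at most $4w\sqrt g$. If a first-come, first-served server holds $q$ of them, then $q-1$ consecutive jobs are untouched. Their work is at least $(q-1)\mathbb E[S]-w\sqrt g$, so $q=O(w\sqrt g)$.

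Since SRPT's queue is no longer than the first-come, first-served queue, the busy period has $(O(w),1/2)$-bounded bursts. Lemma 5.1 and (8) give
$$\mathbb E[M\mathbf 1_{\mathcal G}]=O\big(w^3\log^7(1/\varepsilon)\big).$$
Apply Theorem 4.4 conditionally on the input, followed by Hölder's inequality. This yields
$$\mathbb E[Q\mathbf 1_{\mathcal G}]=O\big(w^4\,\mathbb E[n]^{1/c}\big).$$

It remains to bound the contribution of $\mathcal G^c$. A job is queried at most once per level, so $Q\le\sum_{j\le n}(2+S_j)$. The event $\{n\ge j\}$ is independent of $S_j$. Minkowski's inequality gives
$$\mathbb E[Q^2]^{1/2}\le\mathbb E[(2+S)^2]^{1/2}\sum_j\mathbb P(n\ge j)^{1/2}=O(\varepsilon^{-2}).$$
By Cauchy–Schwarz, $\mathbb E[Q\mathbf 1_{\mathcal G^c}]=o(1)$.

PO restarts in each busy period, and these bounds hold conditionally on all earlier periods, for any allowed answers. By the strong law for martingale differences with bounded variance, and by (7), the long-run number of queries per job is
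$$O\big(w^4\,\mathbb E[n]^{-(1-1/c)}\big)=O\big(\varepsilon^{1-1/c-4a}\big).$$
Since $a$ can be arbitrarily small, the theorem follows. ∎
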